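\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\toP}{\overset{\rm P}{\to}}
\newcommand{\toD}{\overset{\rm D}{\to}}

\begin{document}

\noindent{\textbf{\Large A Short Proof and a Correction of the Limit Theorem for Mixed Portmanteau Tests}}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{\centering\small Highlights}
\begin{itemize}
\item One estimate and one exact identity give the joint normal limit of all auto- and cross-correlations of the residuals and their squares.
\item The proof uses first derivatives only and does not need Gaussian innovations.
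\item The block-diagonal covariance estimator in Theorem 3.1 of \citet{Mahdi} is inconsistent in general. A consistent replacement is given.
\item The original statement is recovered for Gaussian ARMA-GARCH models without intercept.
\end{itemize}

\begin{abstract}
The main theorem of \citet{Mahdi} makes two assertions about a correctly specified model for the conditional mean and variance of a time series. The first is that the auto- and cross-correlations of the standardized residuals and their squares are jointly asymptotically normal. We give a short proof of it in full generality. The second is that a certain block-diagonal matrix estimates the limiting covariance consistently. This is false as stated, even with Gaussian innovations, as an explicit example shows. Our proof supplies the correct covariance and a consistent estimator. In the Gaussian case it also gives a necessary and sufficient condition for the block-diagonal estimator to be consistent.
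\end{abstract}

\noindent{\it Keywords:} ARMA-GARCH models; Cross-correlation; Martingale differences; Portmanteau tests; Standardized residuals.

\section{Introduction}

A fitted time series model is usually checked through the correlations of its residuals. \citet{BP} found the limiting distribution of the residual autocorrelations of ARMA models. Squared residuals were studied by \citet{ML} and, under conditional heteroscedasticity, by \citet{LM}. \citet{WL} obtained the joint limit of the two sets of autocorrelations, and \citet{PV} based linearity tests on cross-correlations between powers of the residuals. \citet[Theorem 3.1]{Mahdi} combined the three kinds of correlation.

Mahdi's argument handles the four pairs of powers separately. It uses Taylor expansions with second-order remainders, takes one case from \citet{LM}, and refers to \citet{WL} for the limit of the correlations augmented by the score. A product of block matrices follows, and its off-diagonal blocks are discarded.

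Two general methods apply to such problems. That of \citet{Newey} and \citet{Tauchen} expands a sample moment in the parameter and applies a uniform law of large numbers to its derivative. Sample variances and covariance estimators then call for further uniform laws. The method of \citet{Pierce}, developed by \citet{AW} through Le Cam's third lemma, rests on regularity of the true likelihood. Closest to the present setting is \citet{Chen}, whose correlation tests for transformed standardized residuals allow for parameter estimation and non-normal errors. The covariance found below has the form familiar from this literature, and we do not claim that form as new.

In this article we linearize the residuals once, in empirical mean square. Every average in the theorem is an inner product of two sequences. The Cauchy--Schwarz inequality therefore takes care of the estimation effect, the normalization and the covariance estimator together. No cases, second derivatives, Taylor remainders or block products occur. The only limit theorems quoted are the ergodic theorem and the martingale central limit theorem.

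The individual devices are known. Linearizing in $L^2$ is the idea of differentiability in quadratic mean \citep{Pollard}. Dominated convergence on shrinking balls appears in \citet[Lemma 4.3]{NM}. Conditions on the standardized derivatives of the mean and variance are used by \citet{KL}.

Section \ref{sec:model} lists the assumptions and Section \ref{sec:test} states the theorem. Section \ref{sec:app} gives a class of models for which the original statement holds and a model for which it fails. Section \ref{sec:concl} concludes, and the proof is in Section \ref{sec:proof} of the Appendix.

\section{The time series model and its assumptions}\label{sec:model}

Let $\F_t=\sigma(z_t,z_{t-1},\ldots)$ and
\[
z_t=\mu_t(\theta_0)+\xi_t\sqrt{h_t(\theta_0)}.
\]
Here $\theta_0$ lies in an open set $\Theta\subset\mathbb R^l$, and $\mu_t(\theta)$ and $h_t(\theta)>0$ are fixed measurable functions of $\theta$ and $z_{t-1},z_{t-2},\ldots$. As in \citet{Mahdi}, the values $z_t$ with $t\le0$ are treated as given.

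A dot denotes $\partial/\partial\theta^\top$. A function of $\theta$ is evaluated at $\theta_0$ when its argument is omitted, and at the estimator $\wh\theta_n$ when it carries a hat. We write $|\cdot|$ for the Euclidean norm and $C$ for nonrandom constants. Define
\[
e_t(\theta)=\frac{z_t-\mu_t(\theta)}{\sqrt{h_t(\theta)}},\qquad
a_t(\theta)=\frac{\dot\mu_t(\theta)}{\sqrt{h_t(\theta)}},\qquad
b_t(\theta)=\frac{\dot h_t(\theta)}{h_t(\theta)}.
\]
Then $e_t=\xi_t$ and
\begin{equation}\label{eq:edot}
\dot e_t(\theta)=-a_t(\theta)-\tfrac12e_t(\theta)b_t(\theta).
\end{equation}
The Gaussian score of observation $t$ is
$S_t(\theta)=a_t(\theta)^\top e_t(\theta)+\frac12b_t(\theta)^\top(e_t(\theta)^2-1)$.
We assume the following.

\begin{description}
\item[A1.] The series $\{z_t\}$ is strictly stationary and ergodic. The innovation $\xi_t$ is independent of $\F_{t-1}$, with mean $0$, variance $1$ and $\sigma^2=\mathrm{Var}(\xi_t^2)\in(0,\infty)$. The functions $\mu_t(\cdot)$ and $h_t(\cdot)$ are almost surely continuously differentiable.
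\item[A2.] The matrix $\Sigma=\E(a_t^\top a_t+\frac12b_t^\top b_t)$ is finite and invertible, and
\begin{equation}\label{eq:qmle}
\sqrt n(\wh\theta_n-\theta_0)=\Sigma^{-1}\frac1{\sqrt n}\sum_{t=1}^nS_t+o_p(1).
\end{equation}
\item[A3.] There is a variable $M_t=M(z_{t-1},z_{t-2},\ldots)>0$ with $\E M_t^2<\infty$ such that the ball $B_t=\{\theta:|\theta-\theta_0|\le1/M_t\}$ lies in $\Theta$ and $|a_t(\theta)|+|b_t(\theta)|\le M_t$ on $B_t$.
\end{description}

Assumption A1 is Mahdi's model, read in the usual way, with one derivative instead of two. Assumption A2 is his expansion (4) of the quasi-maximum likelihood estimator, with $\Sigma$ taken per observation. That expansion is misprinted with a minus sign; the sign in \eqref{eq:qmle} is the one used in his proof.

Assumption A3 holds, for example, if the suprema of $|a_t(\theta)|$ and $|b_t(\theta)|$ over a fixed ball around $\theta_0$ are square integrable. It replaces the integrable bound on second derivatives assumed in Mahdi's appendix. Section \ref{sec:compare} shows that this bound, taken for the four pairs of powers at lag one, implies A3. Thus no generality is lost.

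\section{The test statistics and their limit}\label{sec:test}

Put
\[
u_{1,t}(\theta)=e_t(\theta),\quad u_{2,t}(\theta)=\frac{e_t(\theta)^2-1}{\sigma},\quad
d_{1,t}(\theta)=a_t(\theta),\quad d_{2,t}(\theta)=\frac{b_t(\theta)}{\sigma},
\]
and $u_t=(u_{1,t},u_{2,t})^\top$. Correlations do not depend on location or scale. Hence, for $r,s\in\{1,2\}$, the sample correlation between $\wh e_t^{\,r}$ and $\wh e_{t-k}^{\,s}$ is
\[
\wh r_{(r,s)}(k)=\frac{\wh\gamma_{rs}(k)}{\sqrt{\wh\gamma_{rr}(0)\wh\gamma_{ss}(0)}},\qquad
\wh\gamma_{rs}(k)=\frac1n\sum_{t=k+1}^n(\wh u_{r,t}-\bar u_r)(\wh u_{s,t-k}-\bar u_s),
\]
where $\bar u_r=n^{-1}\sum_{t=1}^n\wh u_{r,t}$.

Fix $m\ge1$ and index $4m$ rows by $(r,s,k)$, with the pairs in the order $(1,1)$, $(2,2)$, $(1,2)$, $(2,1)$ and $1\le k\le m$. Let $\wh R$, $P_t(\theta)$ and $Y$ have the rows
\[
\wh r_{(r,s)}(k),\qquad u_{r,t}(\theta)u_{s,t-k}(\theta),\qquad Y_{rs}(k)=\E(d_{r,t}u_{s,t-k}),
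\]
respectively. Write $Y_{rs}$ for the $m\times l$ block of $Y$ that belongs to $(r,s)$. Define
\[
\zeta_t=P_t-Y\Sigma^{-1}S_t,\qquad \Omega=\E(\zeta_t\zeta_t^\top).
\]
Let $\wh Y$ and $\wh\Sigma$ be the sample averages at $\wh\theta_n$ that correspond to $Y$ and $\Sigma$, and set
\[
\wh\zeta_t=\wh P_t-\wh Y\wh\Sigma^{-1}\wh S_t,\qquad
\wh\Omega=\frac1n\sum_{t=m+1}^n\wh\zeta_t\wh\zeta_t^\top.
\]
For $r\ne s$, let $\wh R^{rs}$, $\Omega_{rs}$ and $\wh\Omega_{rs}$ be the parts of $\wh R$, $\Omega$ and $\wh\Omega$ that belong to the three pairs $(1,1)$, $(2,2)$, $(r,s)$. The estimator of $\Omega_{rs}$ proposed by \citet{Mahdi} is
\[
\wh\Omega^{\,\circ}_{rs}=\mathrm{diag}\bigl(I_m-X_{11}\Sigma^{-1}X_{11}^\top,\;
I_m-\tfrac14X_{22}\Sigma^{-1}X_{22}^\top,\;
I_m-\tfrac12X_{rs}\Sigma^{-1}X_{rs}^\top\bigr),
\]
where the $k$th rows of $X_{11},X_{22},X_{12},X_{21}$ are obtained by applying $n^{-1}\sum_{t=k+1}^n$ to
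\[
\wh a_t\wh e_{t-k},\qquad \wh b_t(\wh e_{t-k}^{\,2}-1),\qquad
\wh a_t(\wh e_{t-k}^{\,2}-1),\qquad \wh a_{t-k}(\wh e_t^{\,2}-1).
\]

\begin{theorem}\label{thm}
Under A1--A3, the following hold as $n\to\infty$.
\begin{enumerate}
\item[\rm(i)] $\sqrt n\,\wh R\toD\mathcal N_{4m}(0,\Omega)$. In particular, $\sqrt n\,\wh R^{rs}\toD\mathcal N_{3m}(0,\Omega_{rs})$ for $r\ne s$.
\item[\rm(ii)] $\wh\Omega\toP\Omega$, and this remains true when $\sigma^2$ is replaced by $\wh\sigma^2=n^{-1}\sum_{t=1}^n(\wh e_t^{\,2}-1)^2$. Also,
\[
(X_{11},X_{22},X_{12},X_{21})\toP(Y_{11},\,\sigma^2Y_{22},\,\sigma Y_{12},\,0).
\]
\item[\rm(iii)] If $\E\xi_t^3=0$ and $\E\xi_t^4=3$, then $\Omega=I_{4m}-Y\Sigma^{-1}Y^\top$. In this case $\wh\Omega^{\,\circ}_{rs}\toP\Omega_{rs}$ if and only if
\[
Y_{11}\Sigma^{-1}Y_{22}^\top=Y_{11}\Sigma^{-1}Y_{rs}^\top=Y_{22}\Sigma^{-1}Y_{rs}^\top=0
\]
and, when $(r,s)=(2,1)$, also $Y_{21}=0$.
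\end{enumerate}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}

\begin{remark}
If $\Omega_{rs}$ is nonsingular, then $n(\wh R^{rs})^\top\wh\Omega_{rs}^{-1}\wh R^{rs}\toD\chi^2_{3m}$. No degrees of freedom are subtracted, because $\wh\Omega_{rs}$ already accounts for estimation. The finite-sample weights $\sqrt{(n+2)/(n-k)}$ tend to one and leave this limit unchanged.
\end{remark}

\begin{remark}
\citet{Mahdi} also writes the covariance as $\E[R(\theta_0)R(\theta_0)^\top]$, with $R(\theta_0)$ a vector of theoretical correlations. Taken literally, that matrix is zero for independent data. We read it only as a name for the limiting covariance.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{ARMA-GARCH models}

Consider a causal and invertible ARMA model without intercept, with errors $\varepsilon_t=\xi_t\sqrt{h_t}$ and
\[
h_t=\omega+\sum_i\alpha_i\varepsilon_{t-i}^2+\sum_j\beta_jh_{t-j},\qquad
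\omega,\alpha_i,\beta_j>0,\quad \sum_i\alpha_i+\sum_j\beta_j<1.
\]
Then $\E z_t^2<\infty$. Assume A1 and A2.

We first check A3. Write $h_t(\theta)=c_0+\sum_{j\ge1}c_j\varepsilon_{t-j}(\theta)^2$, where the $c_j$ depend on $\theta$. On a small closed ball $B$ around $\theta_0$, the term $c_0$ is bounded away from zero and, for some $\rho<1$,
\[
c_j\le C\rho^j,\qquad
W_t:=\sup_{\theta\in B}\bigl(|\varepsilon_t(\theta)|+|\dot\varepsilon_t(\theta)|\bigr)\le C\sum_{j\ge0}\rho^j|z_{t-j}|.
\]
For $j\ge1$, $c_j$ is a polynomial in $(\alpha,\beta)$ of degree at most $j$ with nonnegative coefficients, so $|\dot c_j|\le Cjc_j$ on $B$. By the Cauchy--Schwarz inequality,
\[
|\dot h_t(\theta)|\le C+C\sum_{j\ge1}jc_j|\varepsilon_{t-j}(\theta)|W_{t-j}
\le C+C\sqrt{h_t(\theta)}\Bigl(\sum_{j\ge1}j^2\rho^jW_{t-j}^2\Bigr)^{1/2}.
\]
Also $|\dot\mu_t(\theta)|\le W_t$ and $\E W_t^2<\infty$. Hence $\sup_B|a_t(\theta)|$ and $\sup_B|b_t(\theta)|$ are square integrable, and A3 holds.

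Now let $\xi_t$ be Gaussian and condition on all the $|\xi_t|$. This fixes every $h_t$ and leaves independent symmetric signs. Say that a variable has degree $j$ if it is a linear combination of products of $j$ distinct signs. Variables of different degrees are orthogonal. At $\theta_0$, the derivative $\dot\varepsilon_t$ is linear in $\varepsilon_{t-1},\varepsilon_{t-2},\ldots$, and its GARCH coordinates vanish. Therefore:
\begin{itemize}
\item $u_{2,t}$ and the GARCH coordinates of $b_t$ have degree $0$;
\item $u_{1,t}$ and $a_t$ have degree $1$, and the GARCH coordinates of $a_t$ vanish;
\item the ARMA coordinates of $b_t$, which are those of $2h_t^{-1}\sum_{j\ge1}c_j\varepsilon_{t-j}\dot\varepsilon_{t-j}$, have degree $2$.
\end{itemize}
It follows that $Y_{12}=Y_{21}=0$, that $Y_{11}$ vanishes in the GARCH columns, that $Y_{22}$ vanishes in the ARMA columns, and that $\Sigma$ is block diagonal. By Theorem \ref{thm}(iii), both $\wh\Omega^{\,\circ}_{12}$ and $\wh\Omega^{\,\circ}_{21}$ are consistent. The original statement is thus correct for these models.

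\subsection{A counterexample from threshold models}

Let $\xi_t$ be standard normal, $\theta=(\phi,\tau)^\top\in(-1,1)^2$ and
\[
\mu_t(\theta)=\phi z_{t-1}^+,\qquad h_t(\theta)=1+\tau\chi_{t-1},\qquad \theta_0=0,
\]
where $z^+=\max(z,0)$ and $\chi_t$ is the indicator of $\{z_t>0\}$. Then
\[
z_t=\xi_t,\qquad a_t=(\xi_{t-1}^+,0),\qquad b_t=(0,\chi_{t-1}),\qquad \Sigma=\mathrm{diag}(\tfrac12,\tfrac14).
\]
The model is smooth in $\theta$, and A1 and A3 are immediate. Near $\theta_0$, the residual $e_t(\theta)$ and its first two derivatives are bounded by $C(|\xi_t|+|\xi_{t-1}|)$, so Mahdi's domination assumption holds too. Almost surely, for large $n$, the likelihood is maximized at
\[
\wh\phi=\frac{\sum\xi_t\xi_{t-1}^+}{\sum(\xi_{t-1}^+)^2},\qquad
\wh\tau=\frac{\sum\chi_{t-1}(\xi_t^2-1)-\wh\phi^{\,2}\sum(\xi_{t-1}^+)^2}{\sum\chi_{t-1}}.
\]
Both denominators are asymptotic to $n/2$, and $\wh\phi^{\,2}\sum(\xi_{t-1}^+)^2=O_p(1)$. This gives A2.

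Take $m=1$ and $c=1/(2\sqrt\pi)$. From $\E\xi_t^+=1/\sqrt{2\pi}$ and $\E(\xi_t^+)^3=2/\sqrt{2\pi}$ we get
\[
Y_{11}=(\tfrac12,0),\qquad Y_{22}=(0,0),\qquad Y_{12}=(c,0),\qquad Y_{21}=(0,c).
\]
Theorem \ref{thm} now yields
\begin{align*}
\Omega_{12}&=\begin{pmatrix}\frac12&0&-c\\0&1&0\\-c&0&1-\frac1{2\pi}\end{pmatrix},
&\wh\Omega^{\,\circ}_{12}&\toP\mathrm{diag}\bigl(\tfrac12,1,1-\tfrac1{2\pi}\bigr),\\
\Omega_{21}&=\mathrm{diag}\bigl(\tfrac12,1,1-\tfrac1\pi\bigr),
&\wh\Omega^{\,\circ}_{21}&\toP\mathrm{diag}\bigl(\tfrac12,1,1\bigr).
\end{align*}
Both estimators are inconsistent, and the same lag-one entries disagree for every $m$. The first failure comes from the discarded off-diagonal blocks. The second arises because $X_{21}$ tends to zero in every model, while the true estimation effect $Y_{21}$ need not vanish.

\section{Conclusions}\label{sec:concl}

A single mean-square estimate for the residuals yields both the joint normal limit asserted by \citet{Mahdi} and a consistent estimator of its covariance. The block-diagonal estimator cannot be proved consistent in the stated generality, because it fails in a Gaussian threshold model. It is valid for Gaussian ARMA-GARCH models without intercept. The estimator $\wh\Omega_{rs}$ is valid for every model that satisfies A1--A3.

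\section{Appendix}

\subsection{Proof of Theorem \ref{thm}}\label{sec:proof}

We use the central limit theorem of \citet{Bill}, extended to vectors by the Cram\'er--Wold device: if $\{\zeta_t\}$ is a stationary, ergodic, square-integrable martingale difference sequence, then $n^{-1/2}\sum_{t=1}^n\zeta_t\toD\mathcal N(0,\E\zeta_t\zeta_t^\top)$.

For sequences that may depend on $n$, write $f'\simeq f$ if $n^{-1}\sum_{t=1}^n|f'_t-f_t|^2\toP0$. Let $f_t$ and $g_t$ be fixed square-integrable functions of $z_t,z_{t-1},\ldots$. For fixed $j\ge k\ge0$, coordinate by coordinate,
\begin{equation}\label{eq:rule}
f'\simeq f,\quad g'\simeq g\quad\Longrightarrow\quad
\frac1n\sum_{t=j+1}^nf'_tg'_{t-k}\toP\E(f_tg_{t-k}).
\end{equation}
Indeed, removing the primes changes the average by $o_p(1)$, by the Cauchy--Schwarz inequality, and then the ergodic theorem applies.

Put $\delta=\wh\theta_n-\theta_0$. The $S_t$ are square-integrable martingale differences, so $\delta=O_p(n^{-1/2})$ by \eqref{eq:qmle}. With probability tending to one, the segment from $\theta_0$ to $\wh\theta_n$ lies in $\Theta$, and then
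\begin{equation}\label{eq:J}
\wh u_t=u_t+J_t\delta,\qquad J_t=\int_0^1\dot u_t(\theta_0+\lambda\delta)\,d\lambda.
\end{equation}
Let $F_t(\theta)$ be the list of $u_t,\dot u_t,a_t,b_t,S_t,P_t$, all evaluated at $\theta$.

\begin{lemma}\label{lem}
We have $\E|F_t|^2<\infty$, $\wh F\simeq F$ and $J\simeq\dot u$.
\end{lemma}
\begin{proof}
By \eqref{eq:edot} and A3, $\log(1+|e_t(\theta)|)$ is $M_t$-Lipschitz on $B_t$. Hence $1+|e_t(\theta)|\le3(1+|\xi_t|)$ there. On $B_t^*=B_t\cap\dots\cap B_{t-m}$ this gives
\[
|F_t(\theta)|\le C(1+\xi_t^2)(1+M_t+\xi_{t-1}^2+\dots+\xi_{t-m}^2).
\]
The two random factors are independent and square integrable, so their product is square integrable. Let
\[
\eta_{nt}=\sup\{|F_t(\theta)-F_t|:\theta\in B_t^*,\ |\theta-\theta_0|\le n^{-1/4}\}.
\]
By stationarity, continuity and dominated convergence, $\E(n^{-1}\sum_{t=1}^n\eta_{nt}^2)=\E\eta_{n1}^2\to0$.

Next, $\max_{1-m\le t\le n}M_t=o_p(\sqrt n)$, because $n\Pr(M_1^2>\epsilon n)\to0$ for every $\epsilon>0$. So, with probability tending to one, $|\delta|\le n^{-1/4}$ and $\wh\theta_n\in B_t^*$ for all $1\le t\le n$. On that event both $|\wh F_t-F_t|$ and $|J_t-\dot u_t|$ are at most $\eta_{nt}$.
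\end{proof}

\noindent\emph{Proof of} (i). Let $J_{r,t}$ be row $r$ of $J_t$. By \eqref{eq:J} we have the exact identity
\begin{equation}\label{eq:id}
\wh u_{r,t}\wh u_{s,t-k}=u_{r,t}u_{s,t-k}+\bigl[J_{r,t}\wh u_{s,t-k}+u_{r,t}J_{s,t-k}\bigr]\delta.
\end{equation}
By \eqref{eq:edot}, $\dot u_{1,t}=-a_t-\frac12\xi_tb_t$ and $\sigma\dot u_{2,t}=-2\xi_ta_t-\xi_t^2b_t$. Thus $\E(\dot u_{r,t}\mid\F_{t-1})=-d_{r,t}$, while $\E(u_{r,t}\mid\F_{t-1})=0$. For $k\ge1$, Lemma \ref{lem} and \eqref{eq:rule} show that the average of the bracket in \eqref{eq:id} tends in probability to
\[
\E(\dot u_{r,t}u_{s,t-k})+\E(u_{r,t}\dot u_{s,t-k})=-Y_{rs}(k).
\]

The $u_t$ are i.i.d.\ with mean zero, and $\sum_{t=1}^n|J_t|=O_p(n)$. By \eqref{eq:J}, the sums of $\wh u_t$ over $[1,n]$, $[k+1,n]$ and $[1,n-k]$ are therefore $O_p(\sqrt n)$. So centering changes $\wh\gamma_{rs}(k)$ by $O_p(1/n)$ for $0\le k\le m$, and \eqref{eq:rule} gives $\wh\gamma_{rr}(0)\toP1$. Summing \eqref{eq:id} and using \eqref{eq:qmle}, we find that the vector with rows $\sqrt n\,\wh\gamma_{rs}(k)$ equals
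\[
\frac1{\sqrt n}\sum_{t=1}^nP_t-Y\sqrt n\,\delta+o_p(1)=\frac1{\sqrt n}\sum_{t=1}^n\zeta_t+o_p(1).
\]
The sequence $\zeta_t$ is stationary, ergodic and square integrable, and $\E(\zeta_t\mid\F_{t-1})=0$. The central limit theorem and Slutsky's lemma give (i).

\medskip
\noindent\emph{Proof of} (ii). Lemma \ref{lem} and \eqref{eq:rule} give $\wh Y\toP Y$, $\wh\Sigma\toP\Sigma$, $\wh\sigma\toP\sigma$ and the limits of the $X_{rs}$. For $X_{21}$, note that $\E[a_{t-k}(\xi_t^2-1)]=0$. Hence $\wh\zeta\simeq\zeta$, and \eqref{eq:rule} gives $\wh\Omega\toP\Omega$. Using $\wh\sigma$ only multiplies each entry of $\wh\Omega$ by a power of $\sigma/\wh\sigma$.

\medskip
\noindent\emph{Proof of} (iii). Here $\sigma^2=2$, $\E(u_tu_t^\top\mid\F_{t-1})=I_2$ and $S_t=d_{1,t}^\top u_{1,t}+d_{2,t}^\top u_{2,t}$. Therefore
\[
\E(P_tP_t^\top)=I_{4m},\qquad \E(P_tS_t^\top)=Y,\qquad \E(S_tS_t^\top)=\Sigma,
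\]
and $\Omega=I_{4m}-Y\Sigma^{-1}Y^\top$. By (ii), the limit of $\wh\Omega^{\,\circ}_{rs}$ is obtained from $\Omega_{rs}$ by setting the off-diagonal blocks and $Y_{21}$ to zero. Since $\Sigma^{-1}$ is positive definite, the two matrices agree exactly under the stated conditions.\qed

\subsection{Comparison of the assumptions}\label{sec:compare}

The next lemma is not used in the proof above. It confirms that A3 asks for no more than the second-order condition it replaces.

\begin{lemma}
Assume A1, with $\mu_t(\cdot)$ and $h_t(\cdot)$ twice continuously differentiable. Suppose that the second derivatives of the four products $u_{r,t}(\theta)u_{s,t-1}(\theta)$ are bounded by an integrable variable on a ball $B$ around $\theta_0$. Then A3 holds.
\end{lemma}
\begin{proof}
Let $v(x)=(x,x^2-1)^\top$ and
\[
f_x(\theta)=\frac{\mu_t+x\sqrt{h_t}-\mu_t(\theta)}{\sqrt{h_t(\theta)}},\qquad g(\theta)=e_{t-1}(\theta).
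\]
These functions depend only on the past, and $f_{\xi_t}(\theta)=e_t(\theta)$. Let $H(x)$ be the supremum, over $B$ and over unit directions, of the norm of the second directional derivative of $v(f_x)v(g)^\top$. By hypothesis $\E H(\xi_t)<\infty$. Since $\xi_t$ is nondegenerate and independent of the past, Fubini's theorem gives numbers $x_1<x_2$ with $\E H(x_i)<\infty$. Put $N=(1+H(x_1)+H(x_2))^{1/2}$, a square-integrable function of the past.

The vector $p(x)=(2x,-1)^\top$ satisfies $p^\top v=1+x^2$, $p^\top v'=0$ and $p^\top v''=-2$. Take $f=f_{x_i}$ and differentiate twice in any unit direction to obtain
\[
p(f)^\top\bigl(v(f)v(g)^\top\bigr)''p(g)=-2(1+g^2)(f')^2-2(1+f^2)(g')^2.
\]
Because $|p(x)|\le2\sqrt{1+x^2}$, it follows that $|\dot f|^2\le2N^2(1+f^2)$ on $B$. Thus $\operatorname{arsinh}f_{x_i}$ is $\sqrt2N$-Lipschitz on $B$, and $f_{x_i}(\theta_0)=x_i$.

Consequently there is a nonrandom $\epsilon>0$, smaller than the radius of $B$, such that
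\[
|f_{x_i}(\theta)-x_i|\le\frac{x_2-x_1}3,\qquad |\dot f_{x_i}(\theta)|\le CN
\qquad\text{whenever }|\theta-\theta_0|\le\epsilon/N.
\]
On this ball, solving the two equations $\dot f_{x_i}(\theta)=-a_t(\theta)-\frac12f_{x_i}(\theta)b_t(\theta)$ gives $|a_t(\theta)|+|b_t(\theta)|\le CN$. A large enough constant multiple of $N$ serves as $M_t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andreou and Werker(2012)]{AW}
Andreou, E. and B. J. M. Werker (2012). An alternative asymptotic analysis of residual-based statistics. \emph{Review of Economics and Statistics} 94, 88--99.

\bibitem[Billingsley(1961)]{Bill}
Billingsley, P. (1961). The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12, 788--792.

\bibitem[Box and Pierce(1970)]{BP}
Box, G. E. P. and D. A. Pierce (1970). Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. \emph{Journal of the American Statistical Association} 65, 1509--1526.

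\bibitem[Chen(2008)]{Chen}
Chen, Y.-T. (2008). A unified approach to standardized-residuals-based correlation tests for GARCH-type models. \emph{Journal of Applied Econometrics} 23, 111--133.

\bibitem[Koul and Ling(2006)]{KL}
Koul, H. L. and S. Ling (2006). Fitting an error distribution in some heteroscedastic time series models. \emph{Annals of Statistics} 34, 994--1012.

\bibitem[Li and Mak(1994)]{LM}
Li, W. K. and T. K. Mak (1994). On the squared residual autocorrelations in non-linear time series with conditional heteroskedasticity. \emph{Journal of Time Series Analysis} 15, 627--636.

\bibitem[Mahdi(2020)]{Mahdi}
Mahdi, E. (2020). New mixed portmanteau tests for time series models. arXiv:2008.08176. Also circulated as \emph{New goodness-of-fit tests for time series models}.

\bibitem[McLeod and Li(1983)]{ML}
McLeod, A. I. and W. K. Li (1983). Diagnostic checking ARMA time series models using squared-residual autocorrelations. \emph{Journal of Time Series Analysis} 4, 269--273.

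\bibitem[Newey(1985)]{Newey}
Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. \emph{Econometrica} 53, 1047--1070.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Volume 4, 2111--2245. Elsevier.

\bibitem[Pierce(1982)]{Pierce}
Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Annals of Statistics} 10, 475--478.

\bibitem[Pollard(1997)]{Pollard}
Pollard, D. (1997). Another look at differentiability in quadratic mean. In \emph{Festschrift for Lucien Le Cam}, 305--314. Springer.

\bibitem[Psaradakis and V\'avra(2019)]{PV}
Psaradakis, Z. and M. V\'avra (2019). Portmanteau tests for linearity of stationary time series. \emph{Econometric Reviews} 38, 248--262.

\bibitem[Tauchen(1985)]{Tauchen}
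Tauchen, G. (1985). Diagnostic testing and evaluation of maximum likelihood models. \emph{Journal of Econometrics} 30, 415--443.

\bibitem[Wong and Ling(2005)]{WL}
Wong, H. and S. Ling (2005). Mixed portmanteau tests for time-series models. \emph{Journal of Time Series Analysis} 26, 569--579.

\end{thebibliography}

\end{document}
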